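# When Customers Grow at Different Speeds: The Value of Knowing the Horizon in a Mixed Market

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic pricing in a market made of customer segments that grow at different unknown polynomial rates. The fastest segment grows like $t^\gamma$, the noise grows like $t^\alpha$ with $\alpha<\gamma+\frac12$, and only total demand is observed. For a single segment, Zhu & Zheng (2020) showed that knowing the horizon $T$ lowers the regret exponent exactly when $\kappa=(2\alpha-\gamma)/(\gamma+1)$ is positive.

We determine the optimal regret, up to logarithmic factors, when the number of segments is unrestricted. The any-time order is still $T^{\alpha+1/2}$. Knowing the horizon, however, now lowers the exponent if and only if
$$\sin\frac{\pi\kappa}{2}>\frac{1+\kappa}{2},$$
that is, $\kappa>\kappa_*\approx0.5797$. Above this threshold the optimal exponent solves an explicit transcendental equation. We also find how long an optimal policy must keep learning, and show that the change from the single-segment exponent takes place at $\Theta(\log T)$ segments. Both the upper and the lower bounds come from one obstacle problem in the complex half-plane, which we solve in closed form.

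## 1. Introduction

A seller in a growing market has a reason to experiment early, because a wrong price costs little while the market is small. Zhu & Zheng (2020) quantified this for the demand model $t^\gamma(a-bp)+\epsilon_t$ with noise of size $t^\alpha$. A seller who does not know the horizon (the *any-time* scheme) has optimal regret of order $T^{\alpha+1/2}$. When $\alpha>\gamma/2$, a seller who knows it (the *fixed-time* scheme) does polynomially better, by running an early experiment of the right length.

The customers who take part in an early experiment need not resemble those who arrive later. Regions, channels and age groups grow at different speeds, so the composition of a growing market shifts, and the best price shifts with it. Zhu & Zheng examined one such case, a growing segment plus a steady one, and found the fixed-time order unchanged. This suggests that slower segments are harmless. We ask whether that remains true when there are many of them:

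*If every segment grows at its own rate, what is knowledge of the horizon still worth?*

Over a large part of the range where it helps a single-segment seller, it turns out to be worth at most logarithmic factors. In the rest of that range it keeps a part of its value, which we compute exactly.

### 1.1. Related Work

For stationary parametric demand the optimal regret has order $\sqrt T$ (Broder & Rusmevichientong, 2012; Keskin & Zeevi, 2014). Our policy perturbs a myopic price, as in den Boer & Zwart (2014) and Keskin & Zeevi (2014), and uses random signs, as in Nambiar et al. (2019). Work on changing environments usually limits the variation, the number of changes or the Hölder norm of the parameters; see Keskin & Zeevi (2017), Jia et al. (2023) and Jiang & Zhao (2026). There the scale of the rewards stays fixed.

The closest work is Zhu & Zheng (2020). The growth model, the separation between the two schemes and the single-segment exponents are theirs. Their extension has two segments with known rates, and they left its any-time version open.

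Our analysis also draws on stable analytic continuation (Demanet & Townsend, 2019; Trefethen, 2020). Brown & Grabovsky (2024) proved that a completely monotone function known to relative precision $\varepsilon$ on $[0,1]$ is determined at $x>1$ to worst-case precision $\varepsilon^{(2/\pi)\arcsin(1/x)+o(1)}$. Batenkov et al. (2019) treat entire functions observed through a decaying window. In these papers the precision of the data is given. In ours it is bought with regret by an adaptive policy, and the useful part of the data ends at a free boundary.

We borrow two techniques. Solving for an extremal measure and discretizing it into zeros is standard in weighted potential theory (Saff & Totik, 1997). Polyanskiy et al. (2017) used complex analysis to obtain matching statistical bounds in population recovery.

### 1.2. Our Contribution

**Optimal Regret.** We give matching bounds for all $\gamma\ge0$ and $0\le\alpha<\gamma+\frac12$. For $\kappa\le\kappa_*$, both schemes have exponent $\alpha+\frac12$. For $\kappa>\kappa_*$, the fixed-time exponent lies strictly between the single-segment exponent and $\alpha+\frac12$. The table lists exponents divided by $\gamma+1$.

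| $\kappa$ | Fixed-time, one segment | Fixed-time, many segments | Any-time |
|---|---|---|---|
| 0.25 | 0.571 | 0.625 | 0.625 |
| 0.50 | 0.667 | 0.750 | 0.750 |
| 0.80 | 0.833 | 0.886 | 0.900 |
| 0.90 | 0.909 | 0.935 | 0.950 |

**Policy Design.** One least squares policy attains all the bounds, with different exploration schedules. Its any-time version covers the case that Zhu & Zheng left open. Its fixed-time version stops learning at about period $T^{\zeta_*}$ for an explicit $\zeta_*\le1$, and stopping at any smaller power of $T$ is polynomially worse.

**Number of Segments.** The single-segment exponent survives with $o(\log T)$ segments, even when the slower rates are unknown. The new exponent is forced by $O(\log T)$ segments, even when all rates are known.

### 1.3. Structures and Notation

Section 2 defines the problem. Section 3 states the lower and upper bounds, Section 4 treats markets with few segments, and Section 5 concludes. All proofs are in the appendix.

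An *exponential sum* is a function $f(z)=\sum_{j=1}^n v_je^{-\lambda_jz}$ with $v_j\in\mathbb R$ and $\lambda_j\ge0$. We write $\|f\|=\sum_j|v_j|$, so that $|f(z)|\le\|f\|$ when $\operatorname{Re}z\ge0$. Positive constants $c,C$ may change from line to line. They may depend on fixed problem parameters, but never on the horizon, the market or the number of segments. The notation $\tilde O$ hides such constants and powers of $\log T$.

## 2. Dynamic Pricing Problem

**Model Description.** A market is a finite list of segments $\theta=(\gamma_j,a_j,b_j)_{j=1}^n$. At a price $p\in[l,u]$, where $0<l<u$, the demand in period $t$ is
$$d_t(p)=\sum_{j=1}^n t^{\gamma_j}(a_j-b_jp)+\epsilon_t=t^\gamma\big(A_\theta(\log t)-B_\theta(\log t)\,p\big)+\epsilon_t,$$
where
$$A_\theta(z)=\sum_ja_je^{-(\gamma-\gamma_j)z},\qquad B_\theta(z)=\sum_jb_je^{-(\gamma-\gamma_j)z}.$$
The $\epsilon_t$ are independent, centered and $\sigma t^\alpha$-sub-Gaussian. The lower bounds take $\epsilon_t\sim N(0,\sigma^2t^{2\alpha})$. The optimal price is $p_t^*(\theta)=A_\theta(\log t)/(2B_\theta(\log t))$.

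Fix $0<\underline b<\bar b$. Let $\Theta_K$ be the set of markets with at most $K$ segments such that
$$\gamma_j\le\gamma_1=\gamma,\qquad a_j,b_j\ge0,\qquad b_1\ge\underline b,\qquad \sum_jb_j\le\bar b,\qquad p_t^*(\theta)\in[l,u]\ \text{ for all }t.$$
Let $\Theta_\infty=\bigcup_K\Theta_K$. Taking $t=1$ shows that $\|A_\theta\|\le2u\bar b$. The seller knows $\alpha,\gamma,\sigma,l,u,\underline b,\bar b$.

We assume $\gamma\ge0$ and $0\le\alpha<\gamma+\frac12$. For larger $\alpha$, regret is within a logarithmic factor of total revenue even with one segment (Zhu & Zheng, 2020, Theorem 1). Put
$$g=\gamma+1,\qquad \kappa=\frac{2\alpha-\gamma}{\gamma+1}\in(-1,1),\qquad \rho=2\gamma-2\alpha+1=(1-\kappa)g.$$
Then $\alpha+\frac12=g(1+\kappa)/2$.

**Pricing Policies.** A policy chooses $p_t$ from past prices, past demands and independent randomness. A fixed-time policy may also use $T$, and an any-time policy may not. A policy *stops learning by* $T_1$ if none of its prices depends on demands observed after period $T_1$.

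**Regret.** The expected revenue lost against the prices $p_t^*(\theta)$ is
$$R_\theta^\pi(T)=\sum_{t=1}^Tt^\gamma B_\theta(\log t)\,\mathbb E_\theta^\pi\big(p_t-p_t^*(\theta)\big)^2 .$$

## 3. Main Results

We begin with two lemmas that describe how information ages. Both concern $\kappa\in(0,1)$.

As motivation, suppose the seller accepts regret $T_0^g$. Around period $t$ she can then afford squared price deviations of size $\min\{1,(T_0/t)^g\}$. These measure the current demand curve with squared error about $1/I(t)$, where
$$I(t)=t^\rho\min\{1,(T_0/t)^g\}=\exp\big(gL_0\,\phi(\log t/L_0)\big),\qquad L_0=\log T_0,\tag{1}$$
and $\phi$ is the tent function
$$\phi(x)=\min\{(1-\kappa)x,\ 1-\kappa x\}.$$
With one segment, she keeps the peak precision $I(T_0)$ forever. With many segments, her precision follows the function $\Psi$ constructed next. Let
$$S=\sin\frac{\pi\kappa}2,\qquad r_*=\frac1S,\qquad G(z,s)=\log\left|\frac{z+s}{z-s}\right|,\qquad \Omega_r=\{\operatorname{Re}z>0\}\setminus[0,r].$$
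Let $\kappa_*\approx0.5797$ be the unique root of $\sin(\pi\kappa/2)=(1+\kappa)/2$ in $(0,1)$.

**Lemma 1.** *For each $r\in(1,r_*]$ there is an almost everywhere positive $\mu_r\in L^{3/2}(0,r)$ such that $\Psi_r(z)=\int_0^rG(z,s)\mu_r(s)\,ds$ and $\Psi=\Psi_{r_*}$ have the following properties.*

*(i) $\Psi_r$ is bounded and continuous on $\{\operatorname{Re}z\ge0\}$, harmonic on $\Omega_r$, zero on the imaginary axis, and equal to $\phi$ on $[0,r]$.*

*(ii) For $y\ge1$,*
$$\Psi(y)=1-\kappa y+\frac2\pi\big(y\arctan q-\arctan(qy)\big),\qquad q=\sqrt{\frac{(S^2-y^{-2})_+}{1-S^2}}.\tag{2}$$
*On $[0,\infty)$, $\Psi$ is 1-Lipschitz, $y-\Psi(y)$ is strictly increasing, and $\phi(y)\le\Psi(y)\le(1-\kappa)\min\{y,1\}$.*

*(iii) If $r<r_*$, then $\Psi_r<\Psi$ on $(r,\infty)$.*

*(iv) The equation $y-\Psi(y)=1$ has a unique root $y_*$, and $1<y_*<2-\kappa$. If $\kappa\le\kappa_*$, then $y_*=\frac2{1+\kappa}\le r_*$. If $\kappa>\kappa_*$, then $y_*>\frac2{1+\kappa}>r_*$.*

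**Lemma 2** (Extrapolation). *Let $T_0>1$, and let $f$ be an exponential sum with $\|f\|^2\le\Lambda$. If $f(\log s)^2\le\Lambda/I(s)$ for all real $s\in[1,T_0^{r_*}]$, then*
$$f(\log t)^2\le\Lambda\exp\big(-gL_0\Psi(\log t/L_0)\big)\qquad\text{for all }t\ge1.$$

Set $\eta=1/y_*$. By (2), $\eta$ is the unique solution in $(0,1)$ of
$$\boxed{\ \eta=\frac{1+\kappa}2-\frac1\pi\Big(\arctan q-\eta\arctan\frac q\eta\Big),\qquad q=\sqrt{\frac{(S^2-\eta^2)_+}{1-S^2}}\ }$$
The exponents in our results are
$$\beta_1=\frac g{2-\kappa}=\frac{(\gamma+1)^2}{3\gamma-2\alpha+2},\qquad \beta_\infty=g\eta,\qquad \zeta_*=\min\Big\{1,\frac\eta S\Big\}.$$
Lemma 1(iv) gives two regimes:

- If $0<\kappa\le\kappa_*$, then $\beta_1<\beta_\infty=\alpha+\frac12$ and $\zeta_*=1$.
- If $\kappa_*<\kappa<1$, then $\beta_1<\beta_\infty<\alpha+\frac12$ and $\zeta_*<1$.

### 3.1. Lower Bound

Zhu & Zheng (2020, Theorem 1) proved the following bounds for one segment. Every fixed-time policy has worst-case regret at least $cT^{\alpha+1/2}$ if $\kappa\le0$, and at least $cT^{\beta_1}$ if $\kappa>0$. Every any-time policy satisfies
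$$\limsup_{T\to\infty}\ T^{-(\alpha+1/2)}\sup_{\theta\in\Theta_1}R_\theta^\pi(T)\ge c.$$
Appendix B confirms that these bounds hold for randomized policies. They apply to every $\Theta_K$. Additional segments force more regret.

**Theorem 1.** *Let $\kappa\in(0,1)$ and $K\ge4\rho\log T+3$.*

- ***(Fixed-time regret)*** *For all large $T$, every policy satisfies*
$$\sup_{\theta\in\Theta_K}R_\theta^\pi(T)\ge c\,T^{\beta_\infty}(\log T)^{-16}.$$
- ***(Length of learning)*** *For each $\zeta<\zeta_*$ there is $\delta>0$ such that, for all large $T$, every policy that stops learning by $T^\zeta$ satisfies*
$$\sup_{\theta\in\Theta_K}R_\theta^\pi(T)\ge T^{\beta_\infty+\delta}.$$

The proof compares two markets with the same growth rates, so revealing the rates would not help the seller. The added segments have total weight only $O((\log T)^{-4})$. Their rates lie in $[\alpha-\frac12,\gamma]$, so no segment shrinks when $\alpha\ge\frac12$.

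For example, take $\alpha=\gamma=1$. With one segment the fixed-time regret has order $T^{4/3}$. A vanishing share of customers, growing at rates between $t^{1/2}$ and $t$, raises it to the any-time order $T^{3/2}$, up to logarithmic factors.

### 3.2. Upper Bound: Any-time Pricing Policy

We fit a whole market to the data, without trying to identify its individual segments. Let $w=(u-l)/2$ and
$$\mathcal L_t(\theta')=\sum_{s<t}\frac{\big[d_s-s^\gamma\big(A_{\theta'}(\log s)-B_{\theta'}(\log s)p_s\big)\big]^2}{\sigma^2s^{2\alpha}}.$$

> **Algorithm 1: Perturb, Fit and Extrapolate**
>
> **Input:** a nonincreasing $h:[1,\infty)\to(0,1]$, a period $T_1\le\infty$, and $K\le\infty$.
>
> **In each period $t\le T_1$:**
> 1. Choose $\hat\theta_t\in\Theta_K$ with $\mathcal L_t(\hat\theta_t)\le\inf_{\Theta_K}\mathcal L_t+1$.
> 2. Project $p_t^*(\hat\theta_t)$ onto $[l+wh(t),\,u-wh(t)]$ to obtain $\bar p_t$.
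> 3. Post $p_t=\bar p_t\pm wh(t)$, with an independent fair sign.
>
> **In each period $t>T_1$:** post $p_t=p_t^*(\hat\theta_{T_1})$.

Step 1 can be made measurable by searching a fixed countable dense set of markets. The next lemma says that the fit is accurate at every past time scale at once.

**Lemma 3.** *Let $\Lambda_t=C(\log2t)^{5\max\{1,\rho\}}$ with $C$ large enough. For any input, any $\theta\in\Theta_K$ and any period $t\le T_1$, the following holds with probability at least $1-Ct^{-2g}$. Both $f=A_{\hat\theta_t}-A_\theta$ and $f=B_{\hat\theta_t}-B_\theta$ satisfy $\|f\|^2\le\Lambda_t$ and*
$$f(\log s)^2\le\frac{\Lambda_t}{s^\rho h(s)^2}\qquad\text{for all real }s\in[1,t].$$
*The constant $C$ does not depend on the input.*

**Theorem 2.** *Let $0\le\alpha<\gamma+\frac12$. With $h(t)=t^{-\rho/4}$ and $T_1=K=\infty$, Algorithm 1 is an any-time policy satisfying*
$$\sup_{\theta\in\Theta_\infty}R_\theta^\pi(T)=\tilde O(T^{\alpha+1/2}).$$

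An any-time seller therefore pays only logarithmic factors for arbitrarily many segments. The theorem also settles the fixed-time scheme when $\kappa\le0$.

In particular, it covers the mean demand $a_0-b_0p+t^\gamma(a-bp)$ whenever the optimal prices are feasible. This supplies the any-time policy asked for in Section 3.4 of Zhu & Zheng (2020).

### 3.3. Upper Bound: Fixed-time Pricing Policy

When $T$ is known, we use the schedule behind (1):
$$h(t)=\min\{1,(T_0/t)^{g/2}\}.\tag{3}$$

**Theorem 3.** *Let $\kappa\in(0,1)$. With schedule (3), $T_0=T^\eta$, $T_1=\lceil T_0^{r_*}\rceil$ and $K=\infty$, Algorithm 1 satisfies*
$$\sup_{\theta\in\Theta_\infty}R_\theta^\pi(T)=\tilde O(T^{\beta_\infty}).$$

The policy has up to three phases. It posts extreme prices until $T^\eta$, and then experiments with shrinking perturbations until about $T^{\zeta_*}$. After that it follows the price path of its fitted market and ignores new data. By Theorem 1, neither $\beta_\infty$ nor $\zeta_*$ can be lowered.

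The threshold $\kappa_*$ has a simple reading. The function $\Psi$ stays on the falling side of the tent until $r_*$. So up to period $T_0^{r_*}$, extrapolating all past experiments is no more precise than a fresh affordable experiment. At the any-time budget $T_0^g=T^{\alpha+1/2}$, the horizon is $T=T_0^{2/(1+\kappa)}$. Early data lower the exponent exactly when this horizon lies beyond $T_0^{r_*}$, that is, when $\sin(\pi\kappa/2)>(1+\kappa)/2$.

## 4. Comparison with the Few-Segment Setting

Theorem 1 uses logarithmically many segments, and this order is necessary.

**Theorem 4.** *Let $\kappa\in(0,1)$ and $K<\infty$. With schedule (3), $T_0=T^{1/(2-\kappa)}$ and $T_1=\infty$, Algorithm 1 satisfies*
$$\sup_{\theta\in\Theta_K}R_\theta^\pi(T)\le\Big[C\Big(1+\frac{\log T}K\Big)\Big]^{4K}\,\tilde O(T^{\beta_1}).$$
*This is $\tilde O(T^{\beta_1})$ for fixed $K$, and $T^{\beta_1+o(1)}$ for $K=o(\log T)$.*

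The proof replaces Lemma 2 by Turán's extrapolation inequality for short exponential sums. This explains why a single steady segment has no effect on the exponent. A short sum that is small during the experiment stays small afterwards. Logarithmically many terms can cancel throughout the experiment and separate later.

## 5. Conclusion and Future Work

Mixing growth rates leaves the any-time exponent unchanged. It removes the polynomial benefit of knowing the horizon when $0<\kappa\le\kappa_*$, and it reduces that benefit when $\kappa>\kappa_*$.

We have not optimized the logarithmic factors or studied the running time of the fit. We also do not determine the fixed-time exponent when $K$ is a small multiple of $\log T$, or when the rates are confined to a proper subinterval of $[\alpha-\frac12,\gamma]$. The latter case includes markets with $\alpha<\frac12$ in which no segment may shrink.

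## Appendix A. Proofs of Lemmas 1 and 2

We use the extended maximum principle (Ransford, 1995, Theorem 3.6.9) in the following form. Suppose $U$ is subharmonic and bounded above on $\Omega_r$, with upper limit at most $m$ at every finite boundary point. Then $U\le m$.

**Proof of Lemma 1.** Put
$$\tau=(r^2-1)^{-1/2},\qquad \nu=\frac2\pi\arctan\tau-\kappa,\qquad \omega(s)=\frac{\sqrt{r^2-s^2}}s.$$
Since $\arctan\tau=\arcsin(1/r)$, we have $\nu\ge0$, with equality at $r=r_*$. Also $\tau\omega(s)>1$ exactly when $s<1$. Define
$$\mu_r(s)=\frac1{\pi^2}\log\left|\frac{1+\tau\omega(s)}{1-\tau\omega(s)}\right|+\frac\nu{\pi\omega(s)},\qquad0<s<r.$$
This function is positive. It has a logarithmic singularity at $1$ and at most an inverse square root singularity at $r$, so it lies in $L^{3/2}$.

*(i)* The logarithm is locally in $L^3$, so $\Psi_r$ is continuous by Hölder's inequality. It is harmonic on $\Omega_r$, vanishes on the imaginary axis, and tends to zero at infinity.

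To evaluate it on the real axis, set
$$Q(z)=\sqrt{1-r^2/z^2},\qquad H(z)=-\kappa+\frac2\pi\arctan\big(\tau Q(z)\big)-\frac\nu{Q(z)},$$
with principal branches. Off $[-r,r]$ we have $\operatorname{Re}Q>0$, so $H$ is analytic there. It is even, satisfies $H(\bar z)=\overline{H(z)}$, and vanishes at infinity by the choice of $\nu$. For $0<s<r$ with $s\ne1$, we have $Q(s+i0)=i\omega(s)$, and hence
$$H(s+i0)=-\kappa+\mathbf 1\{s<1\}+i\pi\mu_r(s)=\phi'(s)+i\pi\mu_r(s).$$

Near the cut, $H$ is bounded apart from logarithmic singularities at $\pm1$ and at most inverse square root singularities at $\pm r$. We may therefore shrink the contour in Cauchy's formula onto $[-r,r]$. The jump of $H$ across the cut is odd in $s$, so
$$H(z)=\int_0^r\Big(\frac1{s-z}+\frac1{s+z}\Big)\mu_r(s)\,ds.$$
It follows that $\partial_x\Psi_r(x+i\varepsilon)=\operatorname{Re}H(x+i\varepsilon)$ for $\varepsilon>0$. Integrate from $x=0$ and let $\varepsilon\downarrow0$. Dominated convergence gives $\Psi_r=\phi$ on $[0,r]$.

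*(ii)* For $r=r_*$ and $y>r_*$ we have $\tau Q(y)=q$, so
$$\Psi'(y)=-\kappa+\frac2\pi\arctan q\in(-\kappa,0).\tag{4}$$
The right side of (2) has the same derivative, because
$$\frac{yq'}{1+q^2}=\frac{q+yq'}{1+q^2y^2}=\frac1{q(y^2-1)}.$$
It also equals $\phi$ on $[1,r_*]$, which proves (2). The remaining claims follow from (i) and (4). These also show that $\Psi>\phi$ on $(r_*,\infty)$ and $\Psi<1-\kappa$ on $(1,\infty)$.

*(iii)* The function $\Psi-\Psi_r$ is bounded and superharmonic on $\Omega_r$, and vanishes on its boundary. It is therefore nonnegative. It is not harmonic, since $\mu_{r_*}$ has mass on $(r,r_*)$. By the strong minimum principle it is positive throughout $\Omega_r$.

*(iv)* At $y=2-\kappa$ we have $y-\Psi(y)>1$. At $y=2/(1+\kappa)$ we have $y-\Psi(y)\le y-\phi(y)=1$. Equality holds there exactly when $y\le r_*$, that is, when $S\le(1+\kappa)/2$.

Finally, $\sin(\pi\kappa/2)-(1+\kappa)/2$ is strictly concave on $[0,1]$, is negative at $0$, and vanishes at $1$ with slope $-\frac12$. So it has exactly one root $\kappa_*$ in $(0,1)$, and it is positive exactly on $(\kappa_*,1)$. The claims follow because $y-\Psi(y)$ is continuous and strictly increasing. ∎

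**Proof of Lemma 2.** The function $U(z)=\log|f(L_0z)|^2+gL_0\Psi(z)$ is subharmonic and bounded above on $\Omega_{r_*}$, and upper semicontinuous on its closure. On the imaginary axis, $U\le\log\|f\|^2\le\log\Lambda$. On $[0,r_*]$, the hypothesis, (1) and Lemma 1(i) give $U\le\log\Lambda$. The maximum principle completes the proof. ∎

## Appendix B. Proof of Theorem 1

Write $p_0=(l+u)/2$ and $L=\log T$. We first turn an exponential sum into a pair of markets.

**Lemma 4.** *There is $c_0>0$ with the following property. For every exponential sum $f$ with $n$ terms and $\|f\|\le c_0$, there are $\theta,\theta'\in\Theta_{n+1}$ with $p_t^*(\theta)\equiv p_0$ such that every policy that stops learning by $T_1\le T$ satisfies*
$$R_\theta^\pi(T)+R_{\theta'}^\pi(T)\ge c\,e^{-\mathcal K}\sum_{t\le T}t^\gamma f(\log t)^2,$$
*where*
$$\mathcal K=\frac1{2\sigma^2}\sum_{t\le T_1}t^{\rho-1}f(\log t)^2\,\mathbb E_\theta^\pi(p_t-p_0)^2.$$
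*If $f$ is constant, both markets can be taken in $\Theta_1$.*

*Proof.* Let $f=\sum_jv_je^{-\lambda_jz}$. Give both markets the leading segment $(\gamma,2p_0\underline b,\underline b)$. For each $j$, add
$$(\gamma-\lambda_j,\ 2p_0|v_j|,\ |v_j|)\ \text{ to }\theta,\qquad(\gamma-\lambda_j,\ 2p_0|v_j|+p_0v_j,\ |v_j|+v_j)\ \text{ to }\theta'.$$
Merge segments with equal rates. The two mean demands differ by $t^\gamma f(\log t)(p_0-p)$, and
$$p_t^*(\theta)=p_0,\qquad p_t^*(\theta')=p_0-\frac{p_0f(\log t)}{2B_{\theta'}(\log t)}.$$
For small $c_0$, both markets are admissible.

By the chain rule, $\mathcal K$ is the Kullback–Leibler divergence between the two laws of the policy's randomness and the history through period $T_1$. Every price is a function of these. The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. Apply it to the event that $p_t$ is closer to $p_t^*(\theta')$ than to $p_0$. This gives
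$$\mathbb E_\theta(p_t-p_0)^2+\mathbb E_{\theta'}\big(p_t-p_t^*(\theta')\big)^2\ge c\,e^{-\mathcal K}f(\log t)^2.$$
Multiply by $\underline b\,t^\gamma$ and sum over $t$. ∎

Constant functions $f$ recover the bounds of Zhu & Zheng quoted in Section 3.1, for randomized policies. Take $T_1=T$ and note that $\rho-1=\gamma-\kappa g$.

- If $\kappa\le0$, take $f=c_0T^{-\rho/4}$. Then $\mathcal K\le CR_\theta^\pi(T)/T^{\alpha+1/2}$, which gives the bound $cT^{\alpha+1/2}$.
- If $\kappa>0$, take $f=c_0T_0^{-\rho/2}$ with $T_0=T^{1/(2-\kappa)}$. Splitting the sum at $T_0$ gives $\mathcal K\le C+CR_\theta^\pi(T)/T^{\beta_1}$, and hence the bound $cT^{\beta_1}$.
- Suppose an any-time policy has worst-case regret at most $\delta t^{\alpha+1/2}$ for all large $t$. Take $f=c_0T^{-\rho/4}$. Summing over dyadic blocks gives $\mathcal K\le C\delta+o(1)$. Thus $2\delta\ge ce^{-C\delta}$, which bounds $\delta$ away from zero.

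Next we construct a sum that nearly attains the bound in Lemma 2.

**Lemma 5.** *Fix $r\in(1,r_*]$ and $y\in(1,2-\kappa)$ with $\Psi_r(y)\le y-1$. Assume that $r=r_*$ or $y>r$. Let $T_0=T^{1/y}$. For all large $T$ there is an exponential sum $f$ with at most $4\rho L+2$ terms, all $\lambda_j\in[0,\rho/2]$, and $\|f\|\le CL^{-4}$, such that*
$$f(\log t)^2\le L^{-1}e^{-gL_0\Psi_r(\log t/L_0)}\qquad(t=1,\dots,T),\tag{5}$$
$$\sum_{t\le T}t^\gamma f(\log t)^2\ge cL^{-16}T_0^g.\tag{6}$$

*Proof.* **Step 1: a Blaschke product.** Let $s_1<\dots<s_n$ be the points of $(0,r]$ at which $gL_0\int_0^s\mu_r$ is a positive even integer. Then $n=O(L)$. On every interval, the measures $2\sum_j\delta_{s_j}$ and $gL_0\mu_r(s)\,ds$ differ by at most $2$. Put
$$P(z)=\prod_{j=1}^n\frac{z-L_0s_j}{z+L_0s_j},\qquad\text{so that}\qquad-\log P(L_0x)^2=2\sum_jG(x,s_j).$$

Fix $x\in[0,y]$. Let $M=3\log L$ and $G_M=\min\{G,M\}$. The function $G(x,\cdot)$ is nonnegative, and its superlevel sets are intervals. Integrating over levels gives
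$$\Big|2\sum_jG_M(x,s_j)-gL_0\int_0^rG_M(x,s)\mu_r(s)\,ds\Big|\le2M.\tag{7}$$

Let $\varepsilon=(y+r)L^{-3}$. Then $0\le G-G_M\le\log_+(\varepsilon/|x-s|)$, and the last function has $L^3(ds)$ norm $(12\varepsilon)^{1/3}=O(1/L)$. By Hölder's inequality, $gL_0\int(G-G_M)\mu_r\le C$. With (7), this gives
$$P(L_0x)^2\le CL^6e^{-gL_0\Psi_r(x)}\qquad(0\le x\le y).\tag{8}$$

Call a period $t\in(T/2,T]$ *good* if $x=\log t/L_0$ is at distance at least $\varepsilon$ from every $s_j$. Each $s_j$ excludes at most $1+CTL^{-2}$ periods, so at least $T/4$ periods are good when $T$ is large.

For a good period, $G(x,s_j)=G_M(x,s_j)$ for all $j$. Hence (7) gives $P(\log t)^2\ge L^{-6}e^{-gL_0\Psi_r(x)}$. Our assumptions make $\Psi_r$ Lipschitz near $y$, and $|x-y|\le(\log2)/L_0$. Since $\Psi_r(y)\le y-1$, we obtain
$$P(\log t)^2\ge cL^{-6}(T_0/T)^g\qquad\text{for good }t.\tag{9}$$

**Step 2: restricting the rates.** Let $F(z)=P(z)/(1+z)$. This is a real rational function that vanishes at infinity and has all its poles in the left half-plane. Moreover, $|P|=1$ on the imaginary axis. Partial fractions and Plancherel's identity give
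$$F(z)=\int_0^\infty e^{-\lambda z}\psi(\lambda)\,d\lambda,\qquad\psi\text{ real},\qquad\int_0^\infty\psi^2=\frac12.$$
By the Cauchy–Schwarz inequality, $\int_0^{\rho/2}|\psi|\le\sqrt\rho/2$, and for $t\ge2$,
$$\Big|\int_{\rho/2}^\infty t^{-\lambda}\psi(\lambda)\,d\lambda\Big|\le\frac{t^{-\rho/2}}{2\sqrt{\log t}}.$$

**Step 3: finitely many rates.** Let $N=\lceil2\rho L\rceil$. Replace the positive and negative parts of $\psi$ on $[0,\rho/2]$ by their $N$-point Gauss quadrature rules, omitting a part that vanishes. These rules have positive weights and nodes in $[0,\rho/2]$, and they are exact for polynomials of degree below $2N$. We obtain an exponential sum $\tilde F$ with at most $2N$ terms and $\|\tilde F\|\le\sqrt\rho/2$.

For $t\le T$ and $\lambda\le\rho/2$, the Taylor remainder of $\lambda\mapsto e^{-\lambda\log t}$ after degree $2N-1$ is at most
$$\frac{(\rho L/2)^{2N}}{(2N)!}\le(e/8)^{2N}\le T^{-4\rho}.$$
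Together with Step 2, this yields
$$|\tilde F(\log t)-F(\log t)|\le Ct^{-\rho/2}\qquad(t=1,\dots,T).\tag{10}$$
The case $t=1$ holds because both functions are bounded.

Take $f=L^{-4}\tilde F$. By Lemma 1, $\Psi_r(x)\le(1-\kappa)x$, so $t^{-\rho}\le e^{-gL_0\Psi_r(\log t/L_0)}$. Thus (8) and (10) give (5) for large $T$.

For good $t$, (9) gives $F(\log t)^2\ge cL^{-8}(T_0/T)^g$. Since $y<2-\kappa$, we have $(T_0/T)^g\ge T_0^{-\rho}$, which exceeds $T^{-\rho}$ by a positive power of $T$. The error in (10) is therefore negligible, and $f(\log t)^2\ge cL^{-16}(T_0/T)^g$. Summing over good periods gives (6). ∎

**Proof of Theorem 1.** Take $f$ from Lemma 5. Suppose that the policy stops learning by $T_1\le T$, and that
$$\Psi_r\ge\phi\quad\text{on }[0,\log T_1/L_0].\tag{11}$$
Then (5) and (1) give $f(\log t)^2\le1/(L\,I(t))$ for $t\le T_1$. In Lemma 4 we therefore have
$$\mathcal K\le\frac CL\sum_{t\le T_1}\Big(\frac1t+\frac{t^\gamma}{T_0^g}\Big)\mathbb E_\theta(p_t-p_0)^2\le C+\frac{CR_\theta^\pi(T)}{T_0^g}.$$
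Either $R_\theta^\pi(T)\ge T_0^g$, or $\mathcal K\le C$ and Lemma 4 combines with (6). In both cases,
$$\sup_{\Theta_K}R^\pi(T)\ge cL^{-16}T^{g/y}.\tag{12}$$

For the first claim, take $r=r_*$, $y=y_*$ and $T_1=T$. Condition (11) holds by Lemma 1(ii), and $g/y_*=\beta_\infty$.

For the second claim, note that $\zeta_*y_*=\min\{y_*,r_*\}>1$. Choose $r$ with
$$\max\{1,\zeta y_*\}<r<\min\{y_*,r_*\}.$$
By Lemma 1(iii), $\Psi_r(y_*)<y_*-1$. By continuity, $\Psi_r(y)\le y-1$ for some $y\in(r,y_*)$. With $T_1=T^\zeta$ we have $\log T_1/L_0=\zeta y<r$, so (11) holds by Lemma 1(i). Since $g/y>\beta_\infty$, the claim follows from (12). ∎

## Appendix C. Proof of Lemma 3

All sums in this proof have $\|f\|\le C$. By enlarging $C$, we may assume that $t$ is large.

For $x>0$, Cauchy's estimate on the disc $|z-x|\le x$ gives $f(z)=\sum_{i\ge0}f_i\,((z-x)/x)^i$ with $|f_i|\le\|f\|$. Hence the Taylor polynomial $f^{[N]}$ of degree $N$ at $x$ satisfies
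$$|f-f^{[N]}|\le\|f\|\,2^{-N}\qquad\text{on }[x/2,x].\tag{13}$$

**Step 1: a finite net.** Measure the distance between two markets by the largest difference of their functions $A$ or $B$ at the points $\log1,\dots,\log t$. Cover $[\log2,\log t]$ by $O(\log t)$ intervals of the form $[x/2,x]$. On each one, apply (13) with $N=O(\log t)$, and round the coefficients to a sufficiently small fixed power of $1/t$. Round the values at $0$ as well.

Choose one market from each nonempty cell. This gives a $t^{-2g-1}$-net $\mathcal N\subset\Theta_K$ with $\log|\mathcal N|\le C\log^3t$.

**Step 2: least squares.** For $\theta'\in\Theta_K$, let $\delta A_s$ and $\delta B_s$ be the values of $A_{\theta'}-A_\theta$ and $B_{\theta'}-B_\theta$ at $\log s$. Define the deterministic quantities
$$e_s=s^{\rho-1}h(s)^2(\delta A_s^2+\delta B_s^2),\qquad D(\theta')=\sum_{s<t}\min\{1,e_s\}.$$
Put $\tilde\epsilon_s=\epsilon_s/(\sigma s^\alpha)$ and $\Delta_s=s^{\gamma-\alpha}(\delta A_s-\delta B_sp_s)/\sigma$. Then
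$$Z(\theta'):=\mathcal L_t(\theta')-\mathcal L_t(\theta)=\sum_{s<t}(\Delta_s^2-2\tilde\epsilon_s\Delta_s).$$

Given the past, the two possible prices lie in $[l,u]$ and are $2wh(s)$ apart. So at least one of them gives $\Delta_s^2\ge ce_s$. Averaging first over the noise and then over the sign,
$$\mathbb E\big[e^{-(\Delta_s^2-2\tilde\epsilon_s\Delta_s)/4}\mid\text{past}\big]\le\mathbb E\big[e^{-\Delta_s^2/8}\mid\text{past}\big]\le\frac{1+e^{-ce_s}}2\le e^{-c'\min\{1,e_s\}}.$$
Iterating and applying Markov's inequality gives $\mathbb P(Z(\theta')\le2)\le e^{1/2-c'D(\theta')}$.

By a union bound, with probability at least $1-Ct^{-2g}$ both of the following hold:

- Every $\theta'\in\mathcal N$ with $Z(\theta')\le2$ has $D(\theta')\le C\log^3t$.
- We have $|\tilde\epsilon_s|\le t$ for all $s<t$.

On this event, $Z$ and $D$ are $Ct^{2g}$-Lipschitz in the distance of Step 1. Since $Z(\hat\theta_t)\le1$, passing to the nearest net point gives
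$$D(\hat\theta_t)\le C\log^3t.\tag{14}$$

**Step 3: pointwise bounds.** Let $f$ be either difference in the lemma. Put $s_0=C_1\log^5t$, with $C_1$ large. For $s<s_0$, the claim follows from $f(\log s)^2\le C$ and $s^\rho h(s)^2\le s_0^\rho$.

For $s_0\le s\le t$, let $J=[\log(s/2),\log s]$ and $M=\max_J|f|$. If $M^2\le t^{-\rho}$, the claim is immediate. Otherwise (13) gives a polynomial $W$ of degree at most $N=\lceil C\log t\rceil$ with $|W-f|\le M/8$ on $J$.

Markov's polynomial inequality states that $\max_J|W'|\le2N^2\max_J|W|/|J|$. So on a subinterval of length $|J|/(4N^2)$ next to a maximizer of $|W|$, we have $|W|\ge7M/16$, and therefore $|f|\ge M/4$.

This subinterval contains $\log j$ for at least $cs/N^2$ integers $j<t$. Each such $j$ lies in $[s/2,s]$ and has $h(j)\ge h(s)$. By (14),
$$\frac{cs}{N^2}\min\{1,\ s^{\rho-1}h(s)^2M^2\}\le C\log^3t.$$
If $C_1$ is large enough, the minimum cannot equal $1$. Hence $M^2\le C\log^5t/(s^\rho h(s)^2)$. ∎

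## Appendix D. Proofs of Theorems 2–4

Let $\mathcal E_t$ be the sum of the squared errors in $A(\log t)$ and $B(\log t)$ for the estimate used in period $t$. We always have $\mathcal E_t\le C$.

Every admissible market has $B\ge\underline b$, so the squared error of the fitted price is at most $C\mathcal E_t$. Projection and perturbation move that price by at most $2wh(t)$. Therefore
$$R_\theta^\pi(T)\le C\sum_{t\le T}t^\gamma\big(h(t)^2+\mathbb E\,\mathcal E_t\big).\tag{15}$$
In periods $t\le T_1$, the failure events of Lemma 3 contribute at most $C\sum_tt^{\gamma-2g}\le C$ to this bound.

**Proof of Theorem 2.** Lemma 3 with $s=t$ gives $\mathcal E_t\le2\Lambda_Tt^{-\rho/2}$ outside its failure event. Also $h(t)^2=t^{-\rho/2}$. Since $\gamma-\rho/2=\alpha-\frac12$, the bound (15) is at most $C\Lambda_TT^{\alpha+1/2}$. ∎

**Proof of Theorem 3.** Under schedule (3), we have $s^\rho h(s)^2=I(s)$ and
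$$\sum_{t\le T}t^\gamma h(t)^2\le T_0^g(1+\log T).\tag{16}$$
Put $x_t=\log t/L_0$, so that $x_t\le y_*$ for $t\le T$. Outside the relevant failure event,
$$\mathcal E_t\le2\Lambda_Te^{-gL_0\Psi(x_t)}.$$
For $t<T_1$, this is Lemma 3 with $s=t$, because $x_t\le r_*$ and so $\Psi(x_t)=\phi(x_t)$. For $T_1\le t\le T$, it follows from Lemma 3 at period $T_1$ together with Lemma 2. The failure event at $T_1$ costs at most $CT^gT_1^{-2g}\le C$, since $\eta>\frac12$.

Because $x-\Psi(x)$ is increasing,
$$t^ge^{-gL_0\Psi(x_t)}=e^{gL_0(x_t-\Psi(x_t))}\le e^{gL_0(y_*-\Psi(y_*))}=T_0^g.$$
So (15) is at most $C\Lambda_T(1+\log T)T_0^g=\tilde O(T^{\beta_\infty})$. ∎

**Proof of Theorem 4.** We use a form of Turán's first main theorem (Turán, 1984), and include its short proof. If $f$ has at most $n$ terms, $x\ge0$, and $m\ge0$ is an integer, then
$$|f(x+m)|\le\Big(2e\,\frac{m+n}n\Big)^n\max_{0\le i\le\min\{m,n-1\}}|f(x+i)|.\tag{17}$$

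The case $m<n$ is trivial. For $m\ge n$, merge or add terms so that $f$ has exactly $n$ distinct exponents. Interpolate $z^m$ at the points $z_j=e^{-\lambda_j}\in(0,1]$ by a polynomial $\sum_{i<n}w_iz^i$. Then $f(x+m)=\sum_{i<n}w_if(x+i)$.

In Newton's form of the interpolant, the divided difference of order $i$ lies in $[0,\binom mi]$. The absolute coefficients of $\prod_{j\le i}(z-z_j)$ sum to at most $2^i$. Hence
$$\sum_{i<n}|w_i|\le\sum_{i<n}\binom mi2^i\le\Big(2e\,\frac{m+n}n\Big)^n,$$
which proves (17).

Periods $t\le T_0$ cost at most $CT_0^g$. For $t>T_0$, apply (17) to each of the two estimation errors, with
$$n=2K,\qquad m=\lfloor\log t-L_0\rfloor,\qquad x=\log t-m.$$
The points $x+i$ on the right side of (17) lie in $[L_0,L_0+n]$ and do not exceed $\log t$. At these points $I(e^{x+i})\ge T_0^\rho e^{-gn}$. Outside its failure event, Lemma 3 therefore gives
$$\mathcal E_t\le2\Lambda_T\,T_0^{-\rho}\Big[C\Big(1+\frac{\log T}K\Big)\Big]^{4K}.$$
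Finally, $T^gT_0^{-\rho}=T_0^g=T^{\beta_1}$, so (15) and (16) give the stated bound. If $K=o(\log T)$, the logarithm of the factor $[C(1+\log T/K)]^{4K}$ is $o(\log T)$, which gives the last claim. ∎
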